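# Exact outlier thresholds and sharp error bounds for maximum correntropy regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum correntropy estimator for linear regression when all but $s$ of the $N$ noise samples are bounded by $\varepsilon$. Bako gave a sufficient condition for a bounded estimation error, together with an error bound. We prove a stronger bound under a weaker condition. For regressors in general position in $\mathbb R^n$, the new condition is necessary up to $O(\sqrt{nN})$ outliers. For the kernel $e^{-\gamma|a|}$ and a model with an intercept, the critical outlier fraction is $1/(2+\gamma\varepsilon)$, where at most $1/(1+e^{\gamma\varepsilon})$ was guaranteed before. For every regressor matrix we give an asymptotically exact variational error bound. For well-spread regressors we also obtain explicit two-sided estimates of the worst-case error and the order-optimal kernel width.

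## 1 Introduction

The maximum correntropy estimator (MCE) fits a linear model by maximizing the average of a kernel $\phi(a)=e^{-\gamma\ell(a)}$ over the residuals. Since the kernel is bounded, one gross error has a limited effect on the criterion. A user needs to know how many such errors the estimator survives and how accurate it remains.

Bako [1] addressed these questions for arbitrary regressors and unknown but bounded noise. Chen et al. [3] and Li et al. [10] treated a scalar parameter and the Gaussian kernel. All three analyses compare the estimate with the true parameter, and all three require an outlier fraction
$$\delta<\frac1{1+e^{\gamma\ell(\varepsilon)}}.\tag{1}$$
None provides a matching lower bound.

**Contribution.** We compare the estimate with a *random* parameter. Optimizing its law leads to a zero-sum game, and the opponent's optimal strategy supplies the converse results. This answers three questions.

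- *How many outliers are tolerated?* Theorem 3 strengthens the main theorem of [1] and proves a converse. For narrow kernels and models with an intercept, the true threshold is exponentially larger than (1).
- *What is the best possible error bound?* Theorem 4 identifies it for every regressor matrix. Theorem 5 gives its order explicitly for well-spread regressors.
- *How should the kernel be tuned?* For $\ell(a)=|a|^p$ and well-spread regressors, the best width gives an error of exact order $\varepsilon(1-2\delta)^{-1-1/p}$ (Corollary 6). The choice of width was left open in [3].

Several earlier ideas are close to ours. Huber [8] showed that the breakdown point of a location estimator with bounded loss is governed by the optimal value of the criterion on the clean sample. Yao and Li [14] extended this to regression. Their formulas depend on the realized noise, and we determine the worst case over bounded noise. Maximum bias theory [2, 11] works with a fixed nominal noise law. Kircher et al. [9] give sufficient conditions for saturated losses in state estimation. For the Gaussian kernel, independent noise and small $\delta$, Hammouda et al. [7] prove an upper bound whose outlier term has the same order as ours. Theorem 5 adds adversarial dense noise, the approach to breakdown, and lower bounds.

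**Outline.** Section 2 sets the problem. Section 3 contains the results and proofs, Section 4 evaluates some of the formulas, and Section 5 concludes.

**Notations.** The index $t$ runs over $\{1,\dots,N\}$. We write $\langle f_t\rangle=N^{-1}\sum_tf_t$, and $\operatorname{fr}\{\cdot\}$ for the fraction of indices with a given property. The norm is Euclidean, $a_+=\max(a,0)$, $\ln_+a=\ln\max(a,1)$, and $\mathrm D_a$ is the unit mass at $a$.

## 2 Robust regression problem

### 2.1 The data-generating system

The data satisfy
$$y_t=x_t^\top\theta^o+v_t .$$
The matrix $X=[x_1\ \cdots\ x_N]\in\mathbb R^{n\times N}$ has rank $n$ and no zero column. We say that $X$ *has an intercept* if $x_t^\top w=1$ for some $w$ and all $t$.

Fix $\varepsilon\ge0$ and call $t$ an outlier if $|v_t|>\varepsilon$. The only assumption on the noise is that it belongs to the set $\mathcal V_s$ of vectors with at most $s$ outliers. Put $\delta=s/N$.

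### 2.2 Maximum correntropy estimation

Let $\phi=e^{-\gamma\ell}$ with $\gamma>0$. As in [1], $\ell\ge0$ is even, nondecreasing on $\mathbb R_+$, and vanishes exactly at $0$. We also take $\ell$ continuous and unbounded. These last two properties are not used in the bound (6) below or in its comparison with [1].

The MCE returns any maximizer $\theta^\star$ of $\langle\phi(y_t-x_t^\top\theta)\rangle$. Its error $\eta^\star=\theta^\star-\theta^o$ therefore maximizes
$$F_v(\eta)=\langle\phi(v_t-x_t^\top\eta)\rangle .$$
A maximizer exists. Indeed, along a suitable maximizing sequence each $x_t^\top\eta$ converges in $[-\infty,\infty]$. The finite limits are realized by a single vector, because linear subspaces are closed, and the other terms tend to zero.

We study the worst-case error
$$\mathcal E_s=\sup\{\|\eta^\star\|:\ \eta^\star\in\arg\max F_v,\ v\in\mathcal V_s\}.$$

## 3 Robustness properties of the MCE

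### 3.1 Data informativity

Following [1], set $r_x=\min_t\|x_t\|$ and, for $\alpha\in(0,1]$,
$$\rho_\alpha=\min_\eta\operatorname{fr}\{|x_t^\top\eta|\ge\alpha\|x_t\|\|\eta\|\}.$$
Let $m$ be the largest number of regressors in one hyperplane through the origin. In general position $m=n-1$. Any $m+1$ regressors span $\mathbb R^n$, so by compactness $\rho_\alpha=1-m/N$ for all sufficiently small $\alpha$.

Our main quantities are
$$\kappa_s=\sup_Q\ \inf_{v\in\mathcal V_s}\int F_v\,dQ,\qquad G_s=\kappa_s-\delta,\tag{2}$$
where $Q$ ranges over probability measures on $\mathbb R^n$. A maximum is at least an average, so
$$F_v(\eta^\star)\ge\kappa_s\qquad\text{for all }v\in\mathcal V_s.\tag{3}$$
Put $K_t(a)=\int\phi(a-x_t^\top\zeta)\,Q(d\zeta)$. This function vanishes at infinity. Hence the infimum in (2) is $1/N$ times the sum of the $N-s$ smallest numbers $\min_{|a|\le\varepsilon}K_t(a)$.

We use the following case of Fan's minimax theorem [4]. If $A$ is compact and convex, $B$ is convex, and $f$ is affine in each variable and continuous in the first, then $\min_A\sup_Bf=\sup_B\min_Af$. It gives
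$$\kappa^\star:=\min_\nu\max_{u}\int\phi(a-u)\,\nu(da)=\max_{\nu'}\min_{a}\int\phi(a-u)\,\nu'(du),\tag{4}$$
where $a,u\in[-\varepsilon,\varepsilon]$ and $\nu,\nu'$ are probability measures on that interval. Values of this kind are called rendezvous numbers in potential theory [5].

By monotonicity of $\phi$, the first expression in (4) is unchanged if $u$ ranges over $\mathbb R$. Taking $\nu$ uniform on $\{\pm\varepsilon\}$, and then on the interval when $\varepsilon>0$, gives
$$\kappa^\star\le\frac{1+\phi(\varepsilon)}2,\qquad \kappa^\star\le\frac1\varepsilon\int_0^\infty\phi .\tag{5}$$

**Proposition 1.**

(a) *For every $X$, $(1-\delta)\phi(\varepsilon)\le\kappa_s\le(1-\delta)\kappa^\star$.*

(b) *If $X$ has an intercept, then $\kappa_s=(1-\delta)\kappa^\star$.*

(c) *For any centered Gaussian vector $\zeta$, $N\kappa_s$ is at least the sum of the $N-s$ smallest numbers $\mathbb E\,\phi(\varepsilon-x_t^\top\zeta)$.*

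*Proof.* The lower bound in (a) comes from $Q=\mathrm D_0$. For the upper bound, let $\nu$ be optimal in (4). Then $\min_{|a|\le\varepsilon}K_t(a)\le\int K_t\,d\nu\le\kappa^\star$ for every $Q$ and $t$.

For (b), let $Q$ be the law of $uw$, where $u$ has the optimal law $\nu'$.

In (c), $\phi$ is a mixture of indicators of centered intervals. The Gaussian mass of such an interval does not increase when it is shifted away from zero. So $K_t$ attains its minimum over $[-\varepsilon,\varepsilon]$ at $\varepsilon$. ∎

The converse results require turning a random noise into a deterministic one. Let $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification, with $\phi(\infty)=0$. Let $\overline{\mathcal V}_s$ be the closure of $\mathcal V_s$ in $\overline{\mathbb R}^N$. Infinite entries count as outliers.

**Lemma 2.** *There is an absolute constant $c_0$ such that the following holds with $\omega_N=c_0\sqrt{n/N}$. Let $V_1,\dots,V_N\in\overline{\mathbb R}$ be independent, with $\sum_t\mathbb P(|V_t|>\varepsilon)\le s$. Then some $v\in\overline{\mathcal V}_s$ satisfies*
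$$\sup_\zeta|F_v(\zeta)-\mathbb EF_V(\zeta)|\le\omega_N .$$
*If all $V_t$ are finite, $v$ can be taken in $\mathcal V_s$.*

*Proof.* We use the standard chaining bound for VC classes [12, §8.3]. For at most $N$ fixed points $z_t\in\mathbb R^{n+1}$ and independent uniform signs $\sigma_t$,
$$\mathbb E\sup_A\Big|\sum_t\sigma_t1_A(z_t)\Big|\le C\sqrt{nN},$$
where $A$ ranges over half-spaces.

Now $\phi=\int_0^11\{\phi>\lambda\}\,d\lambda$. The indicator of $\{(x,a):\phi(a-x^\top\zeta)>\lambda\}$ is a difference of two half-space indicators, and infinite entries contribute nothing. Symmetrization therefore gives $\mathbb E\sup|F_V-\mathbb EF_V|\le4C\sqrt{n/N}$.

The number $M$ of outliers of $V$ has mean at most $s$ and variance at most $N/4$. Hence $\mathbb E(M-s)_+\le\sqrt N/2$. Choose an outcome with
$$\sup|F_V-\mathbb EF_V|+(M-s)_+/N\le(4C+1)\sqrt{n/N},$$
and reset $(M-s)_+$ of its outliers to zero. Each reset changes the criterion by at most $1/N$. ∎

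### 3.2 Main results

**Theorem 3 (stability threshold).**

(i) *Suppose $G_s>1-\rho_\alpha$. Then for every $v\in\mathcal V_s$ and every maximizer $\theta^\star$,*
$$\ell\big((\alpha r_x\|\theta^\star-\theta^o\|-\varepsilon)_+\big)\le\frac1\gamma\ln\frac1\mu,\qquad\mu=\frac{G_s+\rho_\alpha-1}{\rho_\alpha-\delta}.\tag{6}$$
*In particular, $\mathcal E_s<\infty$ if $G_s>m/N$.*

(ii) *If $G_s<-\omega_N$, then $\mathcal E_s=\infty$.*

(iii) *Put $\delta^\star=\kappa^\star/(1+\kappa^\star)$. For every $X$, $\mathcal E_s=\infty$ if $s>\delta^\star N+c_0\sqrt{nN}$. If $X$ has an intercept, $\mathcal E_s<\infty$ for $s<\delta^\star N-m$.*

*Proof.* (i) Since $\kappa_s\le1$, the hypothesis gives $\rho_\alpha>\delta$. Let $b=\alpha r_x\|\eta^\star\|$. At least $N(\rho_\alpha-\delta)$ indices satisfy both $|v_t|\le\varepsilon$ and $|x_t^\top\eta^\star|\ge b$. By (3),
$$\kappa_s\le1-(\rho_\alpha-\delta)\big[1-\phi((b-\varepsilon)_+)\big].$$
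This says $\phi((b-\varepsilon)_+)\ge\mu$, which is (6). Taking $\alpha$ small gives the last assertion.

(ii) The map $v\mapsto\int F_v\,dQ$ is continuous on the compact set $\overline{\mathcal V}_s$. Apply the minimax theorem with $A$ the set of probability measures on $\overline{\mathcal V}_s$. It yields a random $V\in\overline{\mathcal V}_s$ with $\mathbb EF_V(\zeta)\le\kappa_s$ for all $\zeta$.

Make the coordinates of $V$ independent while keeping their laws. This changes neither $\mathbb EF_V$ nor the expected number of outliers. Lemma 2 then provides a set $S$ with $|S|=s$ and values $|v_t|\le\varepsilon$, $t\notin S$, such that
$$\frac1N\sum_{t\notin S}\phi(v_t-x_t^\top\zeta)\le\kappa_s+\omega_N\qquad\text{for all }\zeta.\tag{7}$$
This construction is valid whatever the sign of $G_s$.

Choose $w$ orthogonal to no regressor, and set $v_t=r\,x_t^\top w$ on $S$. Then $F_v(rw)\ge\delta>\kappa_s+\omega_N$. As $r\to\infty$, the contribution of $S$ tends to zero uniformly on bounded sets. So all maximizers leave every bounded set.

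(iii) Proposition 1 gives $G_s\le(1+\kappa^\star)(\delta^\star-\delta)$, with equality when there is an intercept. Apply (i) and (ii). ∎

Increasing $s$ by one lowers $G_s$ by at least $1/N$. For any $X$, parts (i) and (ii) therefore leave at most $m+c_0\sqrt{nN}+1$ values of $s$ undecided.

**Comparison with earlier bounds.** Write $\phi_\varepsilon=\phi(\varepsilon)$. The main theorem of [1] assumes $\ell(a-b)\ge\alpha_\ell\ell(a)-\ell(b)$ for all $a,b$, and positivity of the numerator of
$$\mu_\ell=\frac{\rho_\alpha+(1+\phi_\varepsilon)\big((1-\delta)\phi_\varepsilon-1\big)}{\rho_\alpha-\delta}.$$
The denominator is then positive as well. The conclusion is $\gamma\alpha_\ell\,\ell(\alpha r_x\|\eta^\star\|)\le\ln(1/\mu_\ell)$.

Substituting $\kappa_s\ge(1-\delta)\phi_\varepsilon$ gives
$$(\rho_\alpha-\delta)(\phi_\varepsilon\mu-\mu_\ell)\ge(1-\phi_\varepsilon)(1-\rho_\alpha)\ge0 .$$
So the hypothesis of [1] implies ours. Moreover, with $b=\alpha r_x\|\eta^\star\|$, (6) gives
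$$\gamma\alpha_\ell\,\ell(b)\le\gamma\ell((b-\varepsilon)_+)+\gamma\ell(\varepsilon)\le\ln\frac1{\phi_\varepsilon\mu}\le\ln\frac1{\mu_\ell}.$$
Thus Theorem 3 contains the theorem of [1]. The counting step in (i) comes from [1], and the shift by $\varepsilon$ from [3]. The new ingredients are $\kappa_s$ and the converse.

The same game also determines the size of the error. Define
$$\Delta_s(\eta)=\sup_Q\inf_{v\in\mathcal V_s}\Big[\int F_v\,dQ-F_v(\eta)\Big],\qquad R_s=\sup\{\|\eta\|:\Delta_s(\eta)=0\}.\tag{8}$$
The choice $Q=\mathrm D_\eta$ shows that $\Delta_s\ge0$.

For a given $Q$ the infimum is explicit. Let $f_t=K_t-\phi(\cdot-x_t^\top\eta)$, $a_t=\min_{[-\varepsilon,\varepsilon]}f_t$ and $b_t=\inf_{\mathbb R}f_t$. Then the infimum equals
$$\langle a_t\rangle-\frac1N\max_{|S|=s}\sum_{t\in S}(a_t-b_t).\tag{9}$$

Finally put $H(\xi)=\langle1-\phi(x_t^\top\xi)\rangle$ and $d(\lambda)=\sup\{\|\xi\|:H(\xi)\le\lambda\}$. We have $H(\xi)\ge\rho_\alpha[1-\phi(\alpha r_x\|\xi\|)]$. Hence $d(\lambda)$ is finite for $\lambda<1-m/N$ and tends to $0$ with $\lambda$.

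**Theorem 4 (asymptotically exact error bound).** *For every $X$ and every integer $1\le k\le N-s$,*
$$\mathcal E_s\le R_s\le\mathcal E_{s+k}+d\big(2c_0\sqrt{nN}/k\big).$$

*Proof.* If $\eta$ maximizes $F_v$ for some $v\in\mathcal V_s$, the infimum in (8) is nonpositive for every $Q$. Hence $\Delta_s(\eta)=0$, which proves the first inequality.

Conversely, let $\Delta_s(\eta)=0$. The minimax theorem gives a random $V\in\overline{\mathcal V}_s$ with
$$\mathbb E[F_V(\eta)-F_V(\zeta)]\ge0\qquad\text{for all }\zeta .$$
Make its coordinates independent, and replace each infinite value of $V_t$ by $x_t^\top\eta$. The inequality survives, since a zero contribution becomes $1-\phi(x_t^\top(\eta-\zeta))\ge0$.

Next replace each coordinate, independently with probability $k/N$, by $x_t^\top\eta$. The expected number of outliers is now at most $s+k$, and the displayed expectation is at least $(k/N)H(\zeta-\eta)$. Lemma 2 gives $v\in\mathcal V_{s+k}$ with
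$$F_v(\eta)-F_v(\zeta)\ge\frac kNH(\zeta-\eta)-2\omega_N\qquad\text{for all }\zeta .$$
Every maximizer of this $F_v$ lies within $d(2N\omega_N/k)$ of $\eta$. ∎

To see the sense in which $R_s$ is optimal, repeat each regressor $j$ times and allow $js$ outliers. The function $d$ is unchanged, and by (9) so is $R_s$. Take $k=\lceil j^{3/4}\rceil$ and let $j\to\infty$. Both the extra outlier fraction and the remainder vanish. Consequently, any valid bound that uses the regressors only through their empirical distribution, as that of [1] does, is at least $R_s$ at every outlier fraction above $\delta$.

We now seek an explicit formula for $\ell(a)=|a|^p$, $p\ge1$. Let $h=\gamma^{-1/p}$ be the kernel width and $\bar p=\max(p,2)$. For $L\ge1$ and $\omega\ge\omega_N$, call $X$ *$(L,\omega)$-regular* if:

- **R1.** $\langle|x_t^\top w|^{\bar p}\rangle\le L^{\bar p}$ for all unit vectors $w$.
- **R2.** $\operatorname{fr}\{|x_t^\top w|\le a\}\le La+\omega$ for all unit vectors $w$ and all $a\ge0$.
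- **R3.** $\operatorname{fr}\{|x_t^\top w_0|\le a\}\ge a/L-\omega$ for some unit vector $w_0$ and all $a\in[0,1]$.

Independent standard Gaussian regressors, with or without an appended constant entry, are an example. For $N\ge n^{\bar p/2}$, the VC bound and the standard estimate of the $\ell_2\to\ell_{\bar p}$ norm of a Gaussian matrix give R1–R3 with probability at least $0.99$, with $L=L(p)$ and $\omega=O(\sqrt{n/N})$. The Gaussian FIR regressors of [1] split into $n$ i.i.d. subsequences, so for large $N$ the same holds with $\omega=O(n/\sqrt N)$.

Define
$$T_s=\max_{\|w\|=1,\ |S|=s}\ \frac1N\sum_{t\in S}|x_t^\top w| .$$
Below, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ are positive and depend only on $p$ and $L$.

**Theorem 5 (order of the error).** *Let $X$ be $(L,\omega)$-regular and $G_s\ge8\omega$. For $p>1$ put*
$$\Lambda=\frac{\varepsilon+h\,T_s^{1/(p-1)}}{G_s}.$$
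*For $p=1$ put $\Lambda=\varepsilon/G_s$, and assume $T_s\le c$ for a sufficiently small $c$. Then $\mathcal E_s\lesssim\Lambda$. Moreover, $\mathcal E_s\asymp\Lambda$ under any one of the following conditions:*

(a) *$\kappa_s=(1-\delta)\kappa^\star$, as happens when $X$ has an intercept;*

(b) *$\varepsilon\ge8L^2h$;*

(c) *$\delta\le\kappa_s/2$.*

*Proof.* Dividing $v$, $\eta$ and $\varepsilon$ by $h$, we may take $h=1$. Write $G=G_s$ and $\varepsilon_0=8L^2$. Since $G\le1-2\delta$, we have $\delta<1/2$ and $\omega\le1/8$. By R2, for every unit vector $w$,
$$\operatorname{fr}\{|x_t^\top w|>1/(4L)\}>1/2 .\tag{10}$$

*Step 1: a global upper bound.* Let $W\ge0$ be a random variable with survival function $\phi$. Then $\mathbb EW=\int_0^\infty\phi=\Gamma(1+1/p)\le1$. For $b\ge0$ we have $\phi((|u|-b)_+)=\mathbb P(|u|\le b+W)$, so R2 gives
$$\big\langle\phi((|x_t^\top\xi|-b)_+)\big\rangle\le\frac{L(b+1)}{\|\xi\|}+\omega\qquad(\xi\ne0).\tag{11}$$
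Let $r=\|\eta^\star\|>0$. By (3) and (11), $\kappa_s\le\delta+L(\varepsilon+1)/r+\omega$. Thus
$$r\le2L(\varepsilon+1)/G.\tag{12}$$
This proves the upper bound if $\varepsilon\ge1$. If $\delta\ge1/8$, then (10) gives $T_s\ge1/(32L)$. In that case (12) suffices for $p>1$, and the case is excluded for $p=1$.

*Step 2: a local upper bound.* Let $\varepsilon<1$ and $\delta<1/8$. Then $G\ge7/(8e)-1/8>1/6$, so $r\le24L$. Put $u_t=x_t^\top\eta^\star$ and $\psi(a)=p\operatorname{sgn}(a)|a|^{p-1}e^{-|a|^p}$. Every maximizer satisfies
$$\langle\psi(u_t-v_t)x_t\rangle=0.\tag{13}$$
For $p=1$, each occurrence of $\psi(0)$ stands for some number in $[-1,1]$. This is the usual subgradient condition, because $\phi(a)+|a|$ is continuously differentiable.

We may assume $r\ge16L\varepsilon$. Let $J$ be the set of non-outliers with $r/(8L)<|u_t|\le2Lr$. By R2 and Chebyshev's inequality, $|J|/N\ge1-\frac14-\frac14-\frac18=\frac38$. We bound $u_t\psi(u_t-v_t)$ from below in three cases.

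- On $J$, $u_t-v_t$ has the sign of $u_t$, and its modulus lies in $[r/(16L),72L^2]$. The term is at least $cr^p$.
- For any other non-outlier, the term can be negative only if $u_t$ lies between $0$ and $v_t$. It is therefore at least $-p\varepsilon^p$.
- For an outlier it is at least $-p|u_t|$, since $|\psi|\le p$.

The inner product of (13) with $\eta^\star$ now gives $r^p\lesssim\varepsilon^p+T_sr$. Hence $r\lesssim\varepsilon+T_s^{1/(p-1)}$ for $p>1$, and $r\lesssim\varepsilon$ for $p=1$ and small $T_s$. As $G\le1$, the upper bound is proved.

*Step 3: a local lower bound.* Using only regularity and $\omega\le1/8$, we show that
$$\mathcal E_s\gtrsim\min(\varepsilon,1)+T_s^{1/(p-1)},\tag{14}$$
with the last term omitted for $p=1$.

For $0<a\le1$, and also for $a=0$ when $p>1$,
$$\psi(a-u)\ge c\,a^{p-1}-C|u|^{p-1}1\{|u|>a/2\}.$$
Indeed, if $|u|\le a/2$, then $a-u\in[a/2,3/2]$. Otherwise $|\psi(a-u)|\le p(3|u|)^{p-1}$ and $a\le2|u|$.

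Let $(w,S)$ attain $T_s$, and take $v_t=a_t\operatorname{sgn}(x_t^\top w)$. Here $a_t=\min(\varepsilon,1)$, except that $a_t=1$ on $S$ when $p>1$. For $p=1$ we may assume $\varepsilon>0$. The inner product of (13) with $w$ gives
$$\big\langle a_t^{p-1}|x_t^\top w|\big\rangle\lesssim\big\langle|u_t|^{p-1}1\{|u_t|>a_t/2\}\,|x_t^\top w|\big\rangle .$$

For $p>1$, the left side is at least $\max\{T_s,\min(\varepsilon,1)^{p-1}/(8L)\}$ by (10). The right side is at most $L^p\|\eta^\star\|^{p-1}$ by Hölder's inequality. For $p=1$, the left side is at least $1/(8L)$ and the right side is at most $2L^2\|\eta^\star\|/\min(\varepsilon,1)$. This proves (14).

The lower bound of the theorem follows whenever $\varepsilon\le\varepsilon_0$ and $G\gtrsim1$. This includes case (c) with $\varepsilon\le\varepsilon_0$, since there $G\ge\kappa_s/2\ge\phi(\varepsilon_0)/4$. As $T_s\le L$, it suffices in the remaining cases to prove $\mathcal E_s\gtrsim(1+\varepsilon)/G$.

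*Step 4: the case $\varepsilon\ge\varepsilon_0$.* By (5), $G\le\kappa_s\le1/\varepsilon$. Let $r=\varepsilon/(4LG)$, $\eta=rw_0$ and $B=\{t:|x_t^\top\eta|\le\varepsilon\}$. Since $4LG\le1$, R3 gives $|B|/N\ge4G-\omega$.

Start from the set $S$ and the noise in (7). Choose $S'\supset S\cup B$ of size $\min(N,s+|B|)$, and set $v_t=x_t^\top\eta$ on $S'$. Only indices in $S'\setminus B$ can be outliers, so $v\in\mathcal V_s$. Because $\delta+3G\le3\kappa_s<1$,
$$F_v(\eta)\ge\min(1,\delta+4G-\omega)>\delta+3G .$$
For $\|\zeta\|\le r/2$, (7) and (11) give
$$F_v(\zeta)\le\kappa_s+2\omega+2L/r\le\delta+3G .$$
Hence $\mathcal E_s\ge r/2=\varepsilon/(8LG)$.

*Step 5: case (a) with $\varepsilon\le\varepsilon_0$ and $G\le g_0$.* Here $g_0=g_0(p,L)$ is a sufficiently small constant. Let $S$ index the $s$ largest values of $|x_t^\top w_0|$. By (10), all of them exceed $1/(4L)$.

Apply Lemma 2 to the indices outside $S$, with independent noise drawn from the optimal $\nu$ in (4). By (a), this yields (7) for the present $S$. Put
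$$r=\frac{\phi(1+\varepsilon_0)}{4LG},\qquad \eta=rw_0,\qquad v_t=x_t^\top\eta\quad(t\in S).$$
For small $g_0$ we have $r\ge4L$, so the indices with $|x_t^\top\eta|\le1$ lie outside $S$. Each of them has kernel value at least $\phi(1+\varepsilon_0)$ at $\eta$. By R3,
$$F_v(\eta)\ge\delta+4G-\omega>\delta+3G .$$

Let $c_1=\phi(\varepsilon_0)/4$ and $r_1=4L(1+\varepsilon_0)/c_1$. For $g_0\le c_1$ we have $\delta=\kappa_s-G\ge c_1$. If $r_1\le\|\zeta\|\le r/2$, two applications of (11) give
$$F_v(\zeta)\le c_1/4+2L/r+2\omega<\delta$$
for small $g_0$.

If $\|\zeta\|\le r_1$, then $|x_t^\top\zeta|\le r/(8L)$ outside a fraction $(8L^2r_1/r)^2$ of the indices. Hence (7) gives
$$F_v(\zeta)\le\kappa_s+\omega+\phi\big(r/(8L)\big)+(8L^2r_1/r)^2\le\delta+\tfrac98G+CG^2<\delta+3G$$
for small $g_0$. Every maximizer therefore has norm above $r/2\gtrsim1/G$. ∎

Theorem 5 shows what a narrow kernel costs, with or without an intercept. Let $\varepsilon\ge h$, $\delta\le1/2$ and $\omega\le1/8$. For a unit vector $w$, at least $11N/16$ indices satisfy $1/(8L)<|x_t^\top w|\le4L$. Proposition 1(c) with $\zeta\sim\mathcal N(0,\varepsilon^2ww^\top)$, together with (5), then gives $\kappa_s\asymp h/\varepsilon$. So, as long as $\omega\le ch/\varepsilon$, the tolerated outlier fraction is of order $h/\varepsilon$. Even with no outliers, $\mathcal E_0\asymp\varepsilon^2/h$.

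**Corollary 6 (optimal width).** *Let $p\ge1$ and $\varepsilon>0$, let $X$ be $(L,\omega)$-regular, and suppose $\tau=1-2\delta\ge16\omega$. Then*
$$\inf_{\gamma>0}\mathcal E_s\asymp\varepsilon\,\tau^{-1-1/p},$$
*and this order is attained at $\gamma\varepsilon^p=\tau/2$.*

*Proof.* For the stated $\gamma$ we have $G_s\ge(1-\delta)(1-\tau/2)-\delta\ge\tau/2$. The bound (12) then reads $\mathcal E_s\le4L(\varepsilon+h)/\tau$, with $h=\varepsilon(2/\tau)^{1/p}$.

Now let $\gamma$ be arbitrary. We first show $\mathcal E_s\gtrsim\varepsilon$. If $\varepsilon\le16L^2h$, this follows from (14).

Otherwise take any $\eta$ of norm $r=\varepsilon/(4L)$. Set $v_t=x_t^\top\eta$ when this has modulus at most $\varepsilon$, and $v_t=0$ elsewhere. Chebyshev's inequality gives $F_v(\eta)\ge15/16$. For $\|\zeta\|\le r/2$, (11) gives $F_v(\zeta)\le1/16+2Lh/r+\omega\le5/8$. So $\mathcal E_s\ge r/2$.

It remains to treat $\tau\le\min(g_0,1/16)$ with $\mathcal E_s<\infty$. By Theorem 3(ii), Proposition 1(a) and (5),
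$$-\omega\le G_s\le\tau-\tfrac14\big(1-\phi(\varepsilon)\big).$$
Thus $1-\phi(\varepsilon)\le8\tau\le1/2$, and so $(\varepsilon/h)^p\le16\tau$.

Apply Step 5 with $\varepsilon$ replaced by $0$, which only shrinks $\mathcal V_s$. Condition (a) then holds with $G=\tau$, and Step 5 makes no assumption on $T_s$. We obtain $\mathcal E_s\gtrsim h/\tau\gtrsim\varepsilon\tau^{-1-1/p}$. ∎

For comparison, take any $\theta$ with at most $s$ residuals exceeding $\varepsilon$ in modulus. It satisfies $|x_t^\top(\theta-\theta^o)|\le2\varepsilon$ on a fraction at least $\tau$ of the indices, so R2 bounds its error by $3L\varepsilon/\tau$. However it is tuned, the MCE therefore loses a factor of at least order $\tau^{-1/p}$ as $\delta$ approaches $1/2$.

### 3.3 Laplacian kernel

**Corollary 7.** *Let $\ell(a)=|a|$ and $z=\gamma\varepsilon$.*

(a) *The threshold in Theorem 3(iii) is $\delta^\star=1/(2+z)$.*

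(b) *If $n=1$, $x_t=1$ for all $t$, and $\delta<\delta^\star$, then*
$$R_s=\varepsilon+\frac1\gamma\ln_+\frac{\delta z}{1-(2+z)\delta}.$$

*Proof.* (a) Let
$$\nu_0=\tfrac12\big(\mathrm D_{-\varepsilon}+\mathrm D_\varepsilon+\gamma\,\mathrm{Leb}_{[-\varepsilon,\varepsilon]}\big).$$
This is the weight measure of a segment in the theory of magnitude [13]. Its mass is $1+z$, and direct integration gives $\int\phi(a-u)\,\nu_0(da)=e^{-\gamma(|u|-\varepsilon)_+}$. Using $\nu_0/(1+z)$ on both sides of (4) gives $\kappa^\star=1/(1+z)$.

(b) Constant noise produces every error in $[-\varepsilon,\varepsilon]$. By symmetry it remains to consider $\eta>\varepsilon$. Put $q=e^{-\gamma(\eta-\varepsilon)}$ and $\delta_q=1/(2+(1+q)z)$. The formula follows once we show that $\Delta_s(\eta)=0$ exactly when $\delta\ge\delta_q$. All the functions $f_t$ equal one function $f$, and (9) becomes
$$(1-\delta)\min_{[-\varepsilon,\varepsilon]}f+\delta\inf_{\mathbb R}f .\tag{15}$$

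The measure $\nu_1=\nu_0+(\mathrm D_\eta-q\mathrm D_\varepsilon)/(1+q)$ is nonnegative and has a share $\delta_q$ of its mass at $\eta$. Its convolution with $\phi$ equals $1$ on $[-\varepsilon,\varepsilon]\cup\{\eta\}$, is convex on $[\varepsilon,\eta]$, and decays outside $[-\varepsilon,\eta]$. The convolution is thus at most $1$ everywhere, so $\int f\,d\nu_1\le0$ for every $Q$. For $\delta\ge\delta_q$, this makes (15) nonpositive.

Conversely, take $Q=q\mathrm D_\varepsilon+(1-q)\nu_0/(1+z)$. Then $f\ge0$ on $(-\infty,\varepsilon]$, and $f=(1-q)/(1+z)$ on $[-\varepsilon,\varepsilon]$. The function $f$ decreases on $[\varepsilon,\eta]$ and increases afterwards, with
$$f(\eta)=-\frac{1-q}{1+z}\big(1+(1+q)z\big).$$
So (15) equals $\frac{1-q}{1+z}(1-\delta/\delta_q)$, which is positive for $\delta<\delta_q$. ∎

At $\varepsilon=0$, Theorem 5 gives exact recovery with the Laplacian kernel when $T_s$ is small, although the bound of [1] is positive for every $s\ge1$. This special case also follows from the null space theory of concave losses [6].

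### 3.4 Gaussian kernel

**Corollary 8.** *Let $\ell(a)=a^2$ and $z=\gamma\varepsilon^2$.*

(a) *If $z\le1/2$, then $G_s=(1-\delta)e^{-z}-\delta$ for every $X$. Both conclusions of Theorem 3(iii) hold without an intercept, with $\delta^\star=1/(1+e^z)$. If $X$ is $(L,\omega)$-regular and $G_s\ge8\omega$, then*
$$\mathcal E_s\asymp\frac{\varepsilon+T_s/\sqrt\gamma}{(1-\delta)e^{-z}-\delta}.$$

(b) *If $z\ge1/2$, and $X$ has an intercept or columns of equal norm, then*
$$\frac{1-\delta}{\sqrt{2ez}}\le\kappa_s\le(1-\delta)\sqrt{\frac\pi{4z}} .$$

*Proof.* (a) Since $\cosh a\le e^{a^2/2}$,
$$\tfrac12\big[\phi(u-\varepsilon)+\phi(u+\varepsilon)\big]=e^{-z}e^{-\gamma u^2}\cosh(2\gamma\varepsilon u)\le e^{-z}.$$
Thus $\kappa^\star\le e^{-z}$, and the two sides of Proposition 1(a) coincide. Apply Theorems 3 and 5.

(b) Choose a centered Gaussian $\zeta$ such that every $x_t^\top\zeta$ has variance $\sigma^2$, where $1+2\gamma\sigma^2=2z$. Then
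$$\mathbb E\,\phi(\varepsilon-x_t^\top\zeta)=\frac{e^{-z/(1+2\gamma\sigma^2)}}{\sqrt{1+2\gamma\sigma^2}}=\frac1{\sqrt{2ez}}.$$
Use Proposition 1 and (5). ∎

For standard Gaussian regressors with $n$ and $\delta$ fixed, $T_s$ converges as $N\to\infty$ to a limit of order $\delta\sqrt{\ln(e/\delta)}$. At $\varepsilon=0$ and small $\delta$, the error is then of exact order $\delta\sqrt{\ln(e/\delta)/\gamma}$. The bound of [1] is at least $\sqrt{2\delta/\gamma}/(\alpha r_x)$ in this case.

### 3.5 A remark on the errors-in-variables scenario

Our upper bounds allow any dependence between the noise and the regressors. The reduction used in [1] therefore applies. If only $\bar x_t=x_t+w_t$ is observed, they hold with regressors $\bar x_t$ and noise $v_t-w_t^\top\theta^o$.

## 4 Numerical illustration

The following values are evaluations of the formulas above. The table gives critical outlier fractions for regressors in general position with an intercept, as $N/n\to\infty$.

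| $\gamma\ell(\varepsilon)$ | 0.5 | 2 | 5 | 10 |
|---|---|---|---|---|
| Earlier guarantee (1) | 0.378 | 0.119 | 0.0067 | 0.000045 |
| Laplacian kernel, exact | 0.400 | 0.250 | 0.143 | 0.083 |
| Gaussian kernel | 0.378 | $\ge0.232$ | $\ge0.160$ | $\ge0.119$ |

For the error itself, take the scalar model of Corollary 7(b) with $\gamma\varepsilon=0.2$, the tuning used in [1]. The bound of [1] is about $3.8\varepsilon$ at $\delta=0.2$ and $10.4\varepsilon$ at $\delta=0.4$. In both cases the worst-case error is exactly $\varepsilon$.

## 5 Conclusion

Under bounded noise and outliers, the robustness of the MCE is governed by a game between a random parameter and the noise. Its value gives the outlier threshold to within $m+O(\sqrt{nN})$ observations, and a variant gives an asymptotically exact error bound for every regressor matrix. For regular regressors, this leads to the order of the error and the order-optimal width.

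The explicit lower bound of Theorem 5 is not proved when (a), (b) and (c) all fail, although Theorem 4 still applies there. All results concern global maximizers, and we do not address their computation.
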